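\documentclass[11pt,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}

\begin{document}

\title{Deterministic Uniform-Price Mechanisms for Automated Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deterministic Uniform-Price Mechanisms for AMMs}
\institute{}

\maketitle

\begin{abstract}
A batch auction attached to an automated market maker (AMM) can clear all orders
at one price without rewarding traders who withhold quantity. Under this
requirement, formalized as weak quantity incentive compatibility (WQIC), a
randomized mechanism is known to execute almost all of the optimal volume
$V^\ast$ in large markets. We ask how much volume survives when the clearing
rule has no random seed.

Let $\gamma=\bar q/\underline q$ be the ratio of the largest to the smallest
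permitted order size. We give a deterministic, feasible, individually rational,
WQIC uniform-price mechanism which, for $\gamma\ge e^{e-1}\approx5.6$, has volume
at least
\[
  \frac{V^\ast}{1+\ln\gamma}-6\bar q
\]
on every instance. We also show that no such mechanism guarantees more than a
$(\frac12+o(1))\ln\ln\gamma/\ln\gamma$ fraction of $V^\ast$, however large the
market is. Here and below, $o(1)$ refers to $\gamma\to\infty$.

We determine the optimal deterministic ratio in three cases. It is
$(1+o(1))/\ln\gamma$ among mechanisms whose price is anonymous and monotone in
demand and supply. It is $(1+o(1))\ln\ln\gamma/\ln\gamma$ among all mechanisms
when the batch contains only buyers. For $\gamma\le e^{e-1}$ we find it exactly,
for all mechanisms and all batches. For unrestricted mechanisms, two-sided
batches and large $\gamma$, our bounds differ by a factor of
$O(\log\log\gamma)$.
\end{abstract}

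\section{Introduction}

A decentralized exchange can collect the orders of a block, match buyers with
sellers at a single price, and pass the remaining imbalance to an automated
market maker (AMM). A single price removes the advantage of being executed first.
It also creates a familiar temptation: a large buyer may ask for less than she
wants in order to pay less for every unit she gets~\cite{ausubel}.

Peng~\cite{peng} introduced a model of this market in which each user has a
private unit value and a private quantity in $[\underline q,\bar q]$. The goal is
to execute a large share of the best feasible volume $V^\ast$. With
$\gamma=\bar q/\underline q$, full incentive compatibility limits this share to
$O(1/\gamma)$. Peng therefore proposed weak quantity incentive compatibility
(WQIC), under which a misreport can be profitable only if it overstates quantity,
and obtained a share of $\Omega(1/\log^2\gamma)$. Chen and Peng~\cite{chenpeng}
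then reduced the expected loss to $O(\sqrt{\bar qV^\ast}+\bar q)$ and proved that
this order is optimal.

Both mechanisms are randomized. Their incentive guarantees hold for every seed,
but their volume guarantees need a seed that is independent of the orders. On a
blockchain this is a substantial assumption. A contract is a deterministic
program, and any seed it uses has to be imported from a source that participants
may be able to anticipate or influence. This raises the question of how much
volume a \emph{deterministic} WQIC mechanism can guarantee. To our knowledge it
has not been studied. The loss bound of~\cite{chenpeng} applies to deterministic
mechanisms, but it leaves open that they too could execute a $1-o(1)$ share in
large markets.

We show that they cannot. A good price must respond to aggregate demand, yet it
must not move against a trading buyer when she reveals more demand. Random
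rounding reconciles the two requirements by making it unlikely that an instance
lies at a point where the price moves. A deterministic rule has to trade at those
points as well, and there it can serve only some of the users.

\paragraph{Contributions.}
Write $H=1+\ln\gamma$. For $\theta\in\{1,2\}$, let $c_\theta(\gamma)$ be the
largest $c\in(0,1/\theta]$ such that
\begin{equation}\label{eq:c}
  \theta cH\le\ln(e/c).
\end{equation}
As $\gamma\to\infty$, we have
$c_\theta(\gamma)=(1/\theta+o(1))\ln\ln\gamma/\ln\gamma$.

First, we give a deterministic WQIC mechanism with volume at least
$\min\{1/H,c_2\}V^\ast-6\bar q$. The coefficient is $1/H$ for
$\gamma\ge e^{e-1}$. This improves the randomized guarantee of~\cite{peng} by a
logarithmic factor while using no randomness. The mechanism is \emph{regular}:
its price ignores identities, weakly rises with demand, and weakly falls with
supply.

Second, we prove that no deterministic WQIC mechanism has a ratio above $c_2$,
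even in arbitrarily large markets. The worst-case loss is therefore a
$1-(\log\gamma)^{-1+o(1)}$ fraction of $V^\ast$, compared with a vanishing
fraction under randomization. For $\gamma\le e^{e-1}$ the two bounds coincide.
For example, at $\gamma=4$, where Chen and Peng prove their square-root lower
bound, the optimal deterministic ratio is $c_2(4)\approx0.40$.

Third, we show that our mechanism is asymptotically optimal among regular
mechanisms, including the leading constant.

Finally, we show that the iterated logarithm is part of the true answer when
buyers trade only against the pool. A second tuning of the mechanism achieves
ratio $c_1$ on these batches, and this is optimal up to a factor $1+o(1)$.

Table~\ref{tab:results} collects these results. We do not close the factor of
$O(\log\log\gamma)$ in its last row.

\begin{table}[ht]
\centering
\small
\caption{Optimal large-market volume ratio under WQIC. Asymptotics are for
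$\gamma\to\infty$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Mechanisms & Instances & Optimal ratio\\
\hline
Randomized~\cite{chenpeng} & all & $1$\\
Deterministic & all, $\gamma\le e^{e-1}$ & $c_2(\gamma)$\\
Deterministic & buyers only & $(1+o(1))\ln\ln\gamma/\ln\gamma$\\
Deterministic, regular & all & $(1+o(1))/\ln\gamma$\\
Deterministic & all, $\gamma>e^{e-1}$ & between $1/(1+\ln\gamma)$ and $c_2(\gamma)$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

The model, the benchmark and WQIC are due to Peng~\cite{peng}. The reserve
constraint comes from the batch designs of Canidio and Fritsch~\cite{canidio} and
Ramseyer et al.~\cite{ramseyer}. Li, Shi and Zhang~\cite{trilemma} show that
incentive compatibility, uniform pricing and a local efficiency condition cannot
hold together. Their result, like the $O(1/\gamma)$ bound of~\cite{peng},
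concerns full incentive compatibility and gives no bound under WQIC.

Our mechanism borrows three ideas. Cutting orders into blocks of equal size comes
from~\cite{peng}, where the size is drawn at random. We let the reports determine
it. Serving a user only if the price would survive an increase of her quantity is
a form of the certification step of Chen and Peng~\cite{chenpeng}, which builds
on consensus estimates~\cite{consensus} and cross-checking~\cite{ha}. In those
works the test succeeds with good probability, whereas we need a price at which
enough users pass it on every instance. Excluding the marginal order follows
trade reduction~\cite{mcafee,sbba}. The factor $1+\ln\gamma$ arises from the same
calculation as the logarithmic gap between single-price revenue and total value
in digital-goods auctions~\cite{ghw}, applied here to quantities.

The role of randomness has been studied for prior-free revenue maximization.
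Symmetric deterministic auctions perform poorly there~\cite{ghw}, but Aggarwal et
al.~\cite{aggarwal} recover a constant fraction of the benchmark, up to an
additive term, with asymmetric deterministic auctions that offer individual
prices. Theorem~\ref{thm:all} allows asymmetry, so no comparable derandomization
exists for volume at a uniform price. Its proof adapts the instance to the
mechanism's choices, as do lower bounds for deterministic clock
auctions~\cite{dgr,clock}. Unlike a clock auction, our mechanisms see all reports
at once, so each change of the instance must be justified by an incentive
constraint.

Other multi-unit mechanisms avoid the difficulty by changing the setting.
MUDA~\cite{muda} splits the market at random and uses two prices. Br\^anzei et
al.~\cite{branzei} give a deterministic truthful single-price auction when
budgets are public.

\section{The model}

We recall the model of~\cite{peng}. A pool holds $x_0>0$ units of a traded asset
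and $y_0>0$ units of a numeraire. Its reserve ratio is $\rho=y_0/x_0$.

\paragraph{Users.}
The sets of buyers and sellers are public. User $k$ has a private type
$(v_k,q_k)$ in $[0,\infty)\times[\underline q,\bar q]$ and reports a pair
$(\hat v_k,\hat q_k)$ from the same set. We call $\hat v_k$ her \emph{limit}; it
is a bid for a buyer and an ask for a seller. If she trades $z$ units at price
$\pi$, her utility is
\[
  v_k\min\{z,q_k\}-\pi z
  \qquad\text{or}\qquad
  (\pi-v_k)z-(\lambda_k-1)v_k(z-q_k)_+,
\]
according as she buys or sells. Here $(x)_+=\max\{x,0\}$, and the penalty factors
$\lambda_k\ge1$ are public. By choosing the unit of the traded asset, we assume
from now on that $\underline q=1$ and $\bar q=\gamma$.

\paragraph{Mechanisms and feasibility.}
A deterministic uniform-price mechanism maps the public parameters and the
reports to a price $\pi\ge0$ and allocations $z_k\in[0,\hat q_k]$. Let $Q_B$ and
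$Q_S$ be the total allocations of buyers and sellers. The pool sells
$d=Q_B-Q_S$ units. The outcome is feasible if the new reserves
$(x_0-d,y_0+\pi d)$ are non-negative and have product at least $x_0y_0$. For
$p>0$ put
\[
  A(p)=x_0-y_0/p,\qquad A^+(p)=(A(p))_+,\qquad A^-(p)=(-A(p))_+ .
\]
Since $(x_0-d)(y_0+pd)-x_0y_0=pd\,(A(p)-d)$, feasibility at price $p$ is
equivalent to
\begin{equation}\label{eq:pool}
  -A^-(p)\le Q_B-Q_S\le A^+(p).
\end{equation}
The same holds at $p=0$ with $A(0)=-\infty$. The function $A$ is strictly
increasing and vanishes at $\rho$, so the pool sells only above $\rho$ and buys
only below $\rho$.

\paragraph{Weak quantity incentive compatibility.}
Fix the other reports, and let $u(\hat v,\hat q\mid v,q)$ be the utility of a
user of type $(v,q)$ who reports $(\hat v,\hat q)$. Individual rationality (IR)
means $u(v,q\mid v,q)\ge0$. Equivalently, users trade only at prices within their
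limits.

\begin{definition}[WQIC~\cite{peng}]
A mechanism satisfies WQIC if, for all users, types and other reports,
\begin{align}
  u(\hat v,\hat q\mid v,q)&\le\max\{u(v,\hat q\mid v,q),0\}
  &&\text{for every report }(\hat v,\hat q),\tag{W1}\label{eq:w1}\\
  u(v,\hat q\mid v,q)&\le u(v,q\mid v,q)
  &&\text{for every }\hat q\le q.\tag{W2}\label{eq:w2}
\end{align}
\end{definition}

By a \emph{deterministic WQIC mechanism} we mean a deterministic uniform-price
mechanism that is feasible, IR and WQIC. Every such mechanism satisfies
\begin{equation}\label{eq:down}
  u(\hat v,\hat q\mid v,q)\le u(v,q\mid v,q)
  \qquad\text{whenever }\hat q\le q.
\end{equation}
In particular, truthful reporting is dominant if quantities cannot be overstated.

\begin{definition}[Regularity]
A mechanism is regular if its price is unchanged by permuting the reports among
buyers or among sellers, is nondecreasing in every limit and every buyer's
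quantity, and is nonincreasing in every seller's quantity.
\end{definition}

Regularity restricts only the price, so rationing may depend on identities.

\paragraph{Benchmark.}
The volume of a mechanism $M$ is $V_M=Q_B+Q_S$. The benchmark $V^\ast$ is the
largest volume of a feasible uniform-price outcome that respects the reported
limits. As in~\cite{peng,chenpeng}, both are evaluated on the submitted orders.
For fixed $\gamma$, the \emph{ratio} of $M$ is
\[
  \lim_{v\to\infty}\ \inf\{V_M/V^\ast:\ V^\ast\ge v\},
\]
where the infimum ranges over user sets, public parameters and reports. The ratio
disregards any additive loss of order $o(V^\ast)$. The ratio on a class of
instances is obtained by restricting the infimum to that class.

\section{Our mechanism}

The mechanism $M_\theta$ has a parameter $\theta\in\{1,2\}$. We use $M_2$ for
general batches and $M_1$ for batches with users on one side only. It equates
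modified measures of demand and supply, and then serves the users who could not
move the resulting price by enlarging their orders. Appendix~\ref{app:example}
works through an example.

\paragraph{Depth.}
Let $c=c_\theta(\gamma)$, and define a weight on $[1,\gamma]$ by
\[
  w(t)=c\,\max\bigl\{1,\ e^{\theta c(1+\ln t)-1}\bigr\}.
\]
We have $w(1)=c$, and \eqref{eq:c} gives $c\le w(t)\le1$. For a set $U$ of users
on one side, let $N_U(t)$ be the number of its members with $\hat q_k\ge t$. For
$a\ge0$, the \emph{depth} of $U$ against pool capacity $a$ is
\[
  \Phi(U,a)=\max_{1\le t\le\gamma}\bigl(tN_U(t)-a\,w(t)\bigr).
\]
The maximum exists because $N_U$ is upper semicontinuous. Thus $\Phi(U,0)$ is the
largest quantity that $U$ can trade in equal blocks with at most one block per
user. Depth is nondecreasing in each quantity, and adding a user raises it by an
amount in $[0,\gamma]$. It is continuous and strictly decreasing in $a$, it tends
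to $-\infty$ as $a\to\infty$, and $\Phi(\emptyset,a)=-ca$.

\paragraph{Price.}
Number the users $1,\dots,n$ with all sellers first. The \emph{key} of user $k$
is $(\hat v_k,k)$. A \emph{position} is a pair $\zeta=(p,h)$ with $p>0$ and
$h\in\{0,\dots,n\}$. Keys and positions are compared lexicographically, so the
second coordinate only breaks ties. The excess depth at $\zeta=(p,h)$ is
\[
  E(\zeta)=\Phi\bigl(\{\text{buyers with key}>\zeta\},A^+(p)\bigr)
          -\Phi\bigl(\{\text{sellers with key}\le\zeta\},A^-(p)\bigr).
\]
The function $E$ is nonincreasing, positive for small $p$, and negative for large
$p$. Also, $p\mapsto E(p,n)$ is right-continuous. Hence there is a least position
$\zeta^\ast=(\pi,h^\ast)$ with $E(\zeta^\ast)\le0$. We call it the \emph{clearing
position}, and the mechanism's price is $\pi$.

\paragraph{Eligibility.}
A buyer \emph{accepts} a position if her key is strictly above it, and a seller
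accepts it if her key is strictly below it. A user is \emph{eligible} if she
accepts $\zeta^\ast$ and replacing her quantity alone by $\gamma$ leaves the
clearing position unchanged.

\paragraph{Allocation.}
Let $G_B$ and $G_S$ be the total reported quantities of eligible buyers and
eligible sellers. Set
\[
  Q_B=\min\{G_B,\ G_S+A^+(\pi)\},\qquad
  Q_S=\min\{G_S,\ G_B+A^-(\pi)\}.
\]
On each side, fill the eligible orders in increasing order of index until this
total is reached. The last of them may be filled partially. Nobody else trades.

\section{Analysis}

The following guarantees hold for all reserves and all penalty factors.

\begin{theorem}[Feasibility, IR and regularity]\label{thm:feas}
For $\theta\in\{1,2\}$, the mechanism $M_\theta$ is feasible, IR and regular.
\end{theorem}

\begin{proof}
If $\pi\ge\rho$, then $Q_S=\min\{G_B,G_S\}$ and $0\le Q_B-Q_S\le A^+(\pi)$. If
$\pi\le\rho$, then similarly $0\le Q_S-Q_B\le A^-(\pi)$. So \eqref{eq:pool}
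holds. A trading user accepts $\zeta^\ast$ and is allocated at most her reported
quantity, which gives IR.

The price is $\min\{p:E(p,n)\le0\}$. The number $E(p,n)$ depends only on the
quantities of the buyers with bid above $p$ and the sellers with ask at most $p$.
It is symmetric within each side, nondecreasing in limits and buyers' quantities,
and nonincreasing in sellers' quantities. The price inherits these properties.
\hfill\qed
\end{proof}

\begin{theorem}[WQIC]\label{thm:wqic}
For $\theta\in\{1,2\}$, the mechanism $M_\theta$ satisfies WQIC.
\end{theorem}

Once her quantity report is fixed, a user faces at most one offer, and her limit
decides only whether she takes it. If an eligible user reports a larger quantity,
the price stays where it is. Her report may affect the eligibility of others, but
only in her favor: competitors can drop out and counterparties can enter.
Appendix~\ref{app:wqic} contains the proof.

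\begin{theorem}[Volume approximation]\label{thm:volume}
Let $\gamma\ge1$. On every instance,
\[
  V_{M_2}\ge\min\Bigl\{\frac1{1+\ln\gamma},\ c_2(\gamma)\Bigr\}V^\ast-6\bar q .
\]
On every instance with no sellers or no buyers,
$V_{M_1}\ge c_1(\gamma)V^\ast-2\bar q$.
\end{theorem}

The main task is to show that enough users are eligible. Call a member of $U$
\emph{inert} for $(U,a)$ if raising her quantity to $\gamma$ does not change
$\Phi(U,a)$. Consider the largest block size that comes within one order of
attaining the depth. An order of at least that size can grow only through sizes
at which there is room to spare, so it is inert. The next lemma compares these
orders with the total reported quantity $q(U)$ of $U$.

\begin{lemma}[Inert quantity]\label{lem:inert}
Let $a\ge0$ and $\varphi=\Phi(U,a)$. There is $y\in[ca,a]$ such that the inert
users have total quantity at least $\varphi+y-\gamma$, and
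\[
  q(U)\le H\,(\varphi)_+ +\frac{y}{\theta c}.
\]
\end{lemma}

The increasing weight $w$ is what produces the iterated logarithm. If the
decisive block size is large, many smaller orders may be excluded, and the
mechanism makes up for them by using a larger share of the pool's capacity. The
lemma and the theorem are proved in Appendix~\ref{app:volume}.

\section{Why Randomness Is Necessary}

Randomized WQIC mechanisms attain ratio $1$ in expectation~\cite{chenpeng}. Our
first bound separates them from all deterministic mechanisms, including those
that use identities or set non-monotone prices.

\begin{theorem}[Deterministic upper bound]\label{thm:all}
For every $\gamma\ge1$, every deterministic WQIC mechanism has ratio at most
$c_2(\gamma)$.
\end{theorem}

The proof starts from many small buyers with low bids, so that the price has to
be low. It repeatedly takes a smallest order that is being served and raises its
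bid or its quantity. The price must stay low, because otherwise that buyer would
prefer her previous report. The mechanism may drop orders along the way, but the
dropped orders remain in the batch. They accumulate at every scale between $1$
and $\gamma$, and they could all trade at a higher price. This raises the
benchmark, so the mechanism must serve more, and the accumulation speeds up. Its
total reaches a multiple of the volume that is possible at the low price, and
comparing the two gives~\eqref{eq:c}.

The only incentive constraints used are IR and \eqref{eq:down}, so the bound also
holds when quantities cannot be overstated. For any fixed accuracy, the argument
takes place in one market with fixed users and reserves. It therefore applies
equally to a randomized mechanism that is feasible, IR and WQIC for every seed,
if the orders may depend on the seed.

For small $\gamma$ the bound partly reflects the objective, which counts a
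peer-to-peer unit twice. The decay in $\gamma$ does not depend on this
convention, as it persists when there are no sellers.

\begin{theorem}[Buyers only]\label{thm:buyers}
For all $1\le g\le\gamma$, every deterministic WQIC mechanism has ratio at most
$c_1(\gamma/g)+1/g$ on instances with no sellers.
\end{theorem}

With private quantities on both sides, the same process can be run on the buyers
and on the sellers. For a regular mechanism, the two runs place conflicting
demands on the price of a single instance.

\begin{theorem}[Regular mechanisms]\label{thm:regular}
For all $1\le g\le\gamma$, every regular deterministic WQIC mechanism has ratio
at most
\[
  \frac1{1+\ln(\gamma/g)}+\frac1g .
\]
\end{theorem}

Appendix~\ref{app:upper} proves the three theorems. Each construction works at
any prescribed reserve ratio and any common penalty factor.

\begin{corollary}[Optimal ratios]\label{cor:optimal}
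The supremum of the ratios of deterministic WQIC mechanisms is
\begin{enumerate}
\item exactly $c_2(\gamma)$ if $\gamma\le e^{e-1}$, and between $1/(1+\ln\gamma)$
and $c_2(\gamma)$ otherwise;
\item $(1+o(1))\ln\ln\gamma/\ln\gamma$ on instances with no sellers, as
$\gamma\to\infty$;
\item $(1+o(1))/\ln\gamma$ over regular mechanisms, as $\gamma\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\theta=2$, the value $c=1/H$ satisfies both $c\le1/2$ and \eqref{eq:c}
exactly when $H\ge e$, with equality in \eqref{eq:c} at $H=e$. So
$\min\{1/H,c_2\}$ equals $c_2$ for $\gamma\le e^{e-1}$ and $1/H$ for
$\gamma\ge e^{e-1}$. Theorems~\ref{thm:feas}--\ref{thm:all} now give the first
statement.

For large $\gamma$, the number $u=\theta c_\theta H$ solves
$u+\ln u=1+\ln(\theta H)$. Hence $c_\theta=(1+o(1))\ln H/(\theta H)$. The other
two statements follow from Theorems~\ref{thm:feas}--\ref{thm:volume}, together
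with Theorems~\ref{thm:buyers} and~\ref{thm:regular} at $g=H^2$.
\hfill\qed
\end{proof}

\section{Conclusion}

Under WQIC, a large market costs a randomized mechanism almost nothing, whatever
the range of order sizes. A deterministic mechanism can guarantee only a
$(\log\gamma)^{-1+o(1)}$ share of the feasible volume, and pricing by depth
attains such a share. An exchange that needs a constant worst-case share at one
price must therefore bound the range of order sizes or obtain a seed that the
orders cannot depend on.

One gap remains. For two-sided batches and large $\gamma$, we do not know whether
the optimal deterministic ratio has order $1/\log\gamma$, order
$\log\log\gamma/\log\gamma$, or something in between. By
Theorem~\ref{thm:regular}, an asymptotic improvement on our mechanism would need
a price that depends on identities or sometimes moves against demand and supply.
Our guarantees also concern submitted orders, with one order per user. They do
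not address equilibrium overstatement or order splitting.

\begin{thebibliography}{99}

\bibitem{aggarwal}
Aggarwal, G., Fiat, A., Goldberg, A.V., Hartline, J.D., Immorlica, N., Sudan, M.:
Derandomization of auctions. In: STOC (2005)

\bibitem{ausubel}
Ausubel, L.M., Cramton, P., Pycia, M., Rostek, M., Weretka, M.: Demand reduction
and inefficiency in multi-unit auctions. Review of Economic Studies 81(4) (2014)

\bibitem{branzei}
Br\^anzei, S., Filos-Ratsikas, A., Miltersen, P.B., Zeng, Y.: Walrasian pricing
in multi-unit auctions. arXiv:1602.08719 (2016)

\bibitem{canidio}
Canidio, A., Fritsch, R.: Batching trades on automated market makers. In: AFT
(2023)

\bibitem{chenpeng}
Chen, J., Peng, Z.: Uniform-price mechanism design for AMMs with optimal volume
guarantees. arXiv:2612.39522 (2026)

\bibitem{dgr}
D\"utting, P., Gkatzelis, V., Roughgarden, T.: The performance of
deferred-acceptance auctions. Mathematics of Operations Research 42(4) (2017)

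\bibitem{consensus}
Goldberg, A.V., Hartline, J.D.: Competitiveness via consensus. In: SODA (2003)

\bibitem{ghw}
Goldberg, A.V., Hartline, J.D., Wright, A.: Competitive auctions and digital
goods. In: SODA (2001)

\bibitem{ha}
Ha, B.Q., Hartline, J.D.: Mechanism design via consensus estimates, cross
checking, and profit extraction. ACM Transactions on Economics and Computation
1(2) (2013)

\bibitem{trilemma}
Li, Y., Shi, E., Zhang, M.: A trilemma in AMM mechanism design. arXiv:2605.27602
(2026)

\bibitem{mcafee}
McAfee, R.P.: A dominant strategy double auction. Journal of Economic Theory
56(2) (1992)

\bibitem{myerson}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6(1)
(1981)

\bibitem{peng}
Peng, Z.: Uniform-price mechanism design for automated market makers.
arXiv:2610.23547 (2026)

\bibitem{ramseyer}
Ramseyer, G., Goyal, M., Goel, A., Mazi\`eres, D.: Augmenting batch exchanges
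with constant function market makers. In: EC (2024)

\bibitem{sbba}
Segal-Halevi, E., Hassidim, A., Aumann, Y.: SBBA: a strongly-budget-balanced
double-auction mechanism. In: SAGT (2016)

\bibitem{muda}
Segal-Halevi, E., Hassidim, A., Aumann, Y.: MUDA: a truthful multi-unit
double-auction mechanism. In: AAAI (2018)

\bibitem{clock}
Tight approximation bounds for clock auctions. arXiv:2612.15114 (2026)

\end{thebibliography}

\appendix

\section{A Concrete Example}
\label{app:example}

Let $\gamma=4$, $\rho=10$ and $x_0<1$. Four sellers each offer two units at ask
$8$. Eight buyers bid $12$: six of them demand one unit and two demand three
units. A ninth buyer bids $10$ for one unit.

At price $10$ the pool has no capacity. The sellers have depth $4\cdot2=8$. The
buyers have depth $9$ with the ninth buyer and depth
$\max\{8\cdot1,\,2\cdot3\}=8$ without her. The clearing position is therefore her
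key, and the price is $10$.

Raising one seller or one three-unit buyer to four units changes none of these
depths, so these users are eligible. Raising a one-unit buyer with bid $12$ to
four units creates three blocks of size three. The buyers who bid $12$ then have
depth above $8$ at every price from $10$ up, since the pool's capacity is less
than one, and the price rises to $12$. So the one-unit buyers are not eligible.
If they were served, a buyer of type $(12,4)$ could gain by posing as one of
them. The mechanism trades six units between the two large buyers and the first
three sellers.

\section{Proof of Theorem~\ref{thm:wqic}}
\label{app:wqic}

Say that a statement holds \emph{just below} $\zeta$ if it holds on some nonempty
interval of positions $[\zeta',\zeta)$. Since $E$ is nonincreasing, $\zeta$ is
the clearing position if and only if $E(\zeta)\le0$ and $E>0$ just below $\zeta$.
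For a report profile $r$, write $\zeta^\ast(r)$ for its clearing position and
$r^l$ for the profile in which the quantity of user $l$ is replaced by $\gamma$.

\begin{lemma}\label{lem:limit}
Suppose that a user accepts $\zeta^\ast$ and switches to another limit with which
she also accepts $\zeta^\ast$. Then the clearing position and the set of eligible
users do not change.
\end{lemma}

\begin{proof}
Let $r$ and $r'$ be the two profiles. With either limit, the user is counted in
$E$ at $\zeta^\ast$ and just below it. So $E$ is the same there for both
profiles, and $\zeta^\ast(r')=\zeta^\ast$. For every user $l$, the same argument
shows that $\zeta^\ast(r^l)=\zeta^\ast$ if and only if
$\zeta^\ast((r')^l)=\zeta^\ast$. The users who accept $\zeta^\ast$ are also the
same in $r$ and $r'$.
\hfill\qed
\end{proof}

\begin{lemma}\label{lem:quantity}
If an eligible user raises her quantity, then the clearing position does not
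change and her allocation does not decrease.
\end{lemma}

\begin{proof}
Let the user be buyer $i$, and let $r$ and $r'$ be the old and new profiles. The
clearing position is nondecreasing in buyers' quantities and nonincreasing in
sellers' quantities. Hence
\[
  \zeta^\ast=\zeta^\ast(r)\le\zeta^\ast(r')\le\zeta^\ast(r^i)=\zeta^\ast .
\]
As $(r')^i=r^i$, buyer $i$ stays eligible. For another buyer $l$ and a seller
$j$, monotonicity gives
\[
  \zeta^\ast\le\zeta^\ast(r^l)\le\zeta^\ast((r')^l),
  \qquad
  \zeta^\ast(r^j)\le\zeta^\ast((r')^j)\le\zeta^\ast .
\]
So no buyer becomes eligible and no seller ceases to be eligible. Buyer $i$
receives
\[
  \min\{\hat q_i,\ (G_S+A^+(\pi)-L_i)_+\},
\]
where $L_i$ is the total quantity of eligible buyers with smaller index. From $r$
to $r'$, the numbers $\hat q_i$ and $G_S$ weakly increase and $L_i$ weakly
decreases. For a seller, exchange the two sides and reverse the inequalities
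between positions.
\hfill\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:wqic}]
Fix a user, her quantity report and all other reports. If no limit makes her
eligible, her utility is always zero and \eqref{eq:w1} holds. Otherwise, take a
limit that makes her eligible, with clearing position $\zeta=(\pi,h)$ and
allocation $z$. By Lemma~\ref{lem:limit}, every limit that accepts $\zeta$ gives
her $z$ units at price $\pi$.

No other limit makes her eligible. Indeed, suppose she is eligible with a second
limit, at clearing position $\zeta'$. The more aggressive of her two limits (the
higher bid or the lower ask) accepts both $\zeta$ and $\zeta'$. By
Lemma~\ref{lem:limit}, its clearing position equals both, so $\zeta'=\zeta$ and
the second limit accepts $\zeta$.

Thus she either trades $z$ units at price $\pi$ or gets utility zero. If the
truthful limit $v$ accepts $\zeta$, it gives her this trade, and \eqref{eq:w1}
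follows. If it does not, then $v\le\pi$ for a buyer and $v\ge\pi$ for a seller.
The trade then has non-positive utility whatever her true quantity is, and
\eqref{eq:w1} again follows.

For \eqref{eq:w2}, let $\hat q\le q$. If she is not eligible with the report
$(v,\hat q)$, that report gives zero and IR suffices. If she is eligible, then by
Lemma~\ref{lem:quantity} the report $(v,q)$ gives the same price and a weakly
larger allocation, which is at most $q$. Each of these units contributes
non-negative utility.
\hfill\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:volume}}
\label{app:volume}

\begin{proof}[of Lemma~\ref{lem:inert}]
Write $N=N_U$. Let $t$ be the largest point of $[1,\gamma]$ with
\[
  t\,(N(t)+1)-a\,w(t)\ge\varphi .
\]
It exists because the set of such points is closed and contains the maximizer in
the definition of $\Phi$. Put
\[
  \eta=\sum_{k\in U}(\hat q_k-t)_+,
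  \qquad
  y=\min\{a\,w(t)+\eta,\ a\}\in[ca,a].
\]
Raising a quantity $\hat q_k\ge t$ to $\gamma$ changes $N(u)$ only for $u>t$, and
by at most one. By the choice of $t$, the depth does not change. So all users
with $\hat q_k\ge t$ are inert. Their total quantity is
\[
  tN(t)+\eta\ge\varphi+a\,w(t)-t+\eta\ge\varphi+y-\gamma .
\]

For the second claim, let $I(u)=w(1)+\int_1^u w(x)\,dx/x$ and
$\ell=\theta c(1+\ln u)$. Direct integration gives $\theta I(u)=\ell$ if
$\ell\le1$ and $\theta I(u)=e^{\ell-1}$ if $\ell\ge1$. In both cases
$I(u)\le w(u)/(\theta c)$. Since $N(x)\le(\varphi+a\,w(x))/x$ for all
$x\in[1,\gamma]$,
\[
  \sum_{k\in U}\min\{\hat q_k,u\}
  =N(1)+\int_1^uN(x)\,dx
  \le\varphi\,(1+\ln u)+aI(u)
  \le H\,(\varphi)_+ +\frac{a\,w(u)}{\theta c}.
\]
Take $u=t$, add $\eta$ and use $\theta c\le1$. This gives
$q(U)\le H(\varphi)_+ +(a\,w(t)+\eta)/(\theta c)$. Taking $u=\gamma$ and using
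$w(\gamma)\le1$ gives $q(U)\le H(\varphi)_+ +a/(\theta c)$. The smaller of the
two bounds is the claim.
\hfill\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:volume}]
Let $B$ and $S$ be the sets of buyers and sellers who accept
$\zeta^\ast=(\pi,h^\ast)$. At most one user has key $\zeta^\ast$. Let $B^\circ$
and $S^\circ$ be the same sets with this user, if any, added to her side. We
first establish three facts, each symmetric in the two sides.

\medskip\noindent
\emph{Balance.} At $\zeta^\ast$, the function $E$ counts $B$ and $S^\circ$. Just
below $\zeta^\ast$, it counts $B^\circ$ and $S$. Therefore
\begin{equation}\label{eq:balance}
  \Phi(B,A^+(\pi))\le\Phi(S^\circ,A^-(\pi)),
  \qquad
  \Phi(S,A^-(\pi))\le\Phi(B^\circ,A^+(\pi)).
\end{equation}
The second inequality comes from the position $(\pi,h^\ast-1)$ if $h^\ast\ge1$,
and from the limit $p\uparrow\pi$ if $h^\ast=0$.

\medskip\noindent
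\emph{Inert users are eligible.} Raise to $\gamma$ the quantity of a buyer who is
inert for $(B,A^+(\pi))$. Then $E(\zeta^\ast)$ is unchanged and $E$ does not
decrease anywhere, so the clearing position is unchanged.

Now do the same for a seller who is inert for $(S,A^-(\pi))$, and let $S'$ be $S$
with her new quantity. The inequality $E(\zeta^\ast)\le0$ is preserved. If
$h^\ast\ge1$, then $E(\pi,h^\ast-1)$ is unchanged and hence positive. If
$h^\ast=0$, then just below $\zeta^\ast$ the new excess depth is
$\Phi(B^\circ,A^+(p))-\Phi(S',A^-(p))$. This expression is strictly decreasing in
$p$, and it is non-negative at $p=\pi$ by inertness and \eqref{eq:balance}. So it
is positive for $p<\pi$. In both cases the clearing position is unchanged.

\medskip\noindent
\emph{Comparison with other prices.} For every price $p$, one of the following
holds:
\begin{itemize}
\item[(a)] $p\ge\pi$ and every buyer with bid at least $p$ belongs to $B$;
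\item[(b)] $p\le\pi$ and every seller with ask at most $p$ belongs to $S$.
\end{itemize}
This is immediate for $p\ne\pi$. For $p=\pi$, recall that sellers are numbered
first. Then (a) holds if $h^\ast$ is at most the number of sellers, and (b) holds
otherwise.

\medskip\noindent
\emph{General batches.} By symmetry we may assume $\pi\ge\rho$. Put $a=A(\pi)$,
$f=\Phi(S,0)\ge0$ and $\varphi=\Phi(B,a)$. By \eqref{eq:balance},
$|\varphi-f|\le\gamma$. Apply Lemma~\ref{lem:inert} to $(S,0)$ and to $(B,a)$.
For some $y\in[ca,a]$ we obtain
\begin{align*}
  G_S&\ge f-\gamma, & q(S)&\le Hf,\\
  G_B&\ge f+y-2\gamma, & q(B)&\le H(f+\gamma)+y/(\theta c).
\end{align*}
Since $y\le a$, the allocation rule gives
\begin{equation}\label{eq:executed}
  Q_B\ge f+y-2\gamma,\qquad Q_S\ge f-2\gamma .
\end{equation}

Let $p$ be the price of an optimal outcome. In case (a) the pool does not buy, so
$V^\ast\le2q(B)$. In case (b) the pool sells at most $a\le y/c$, so
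$V^\ast\le2q(S)+y/c$. For $\theta=2$, both cases give
$V^\ast\le2H(f+\gamma)+y/c$. With \eqref{eq:executed},
\[
  \min\{1/H,c\}\,V^\ast\le2f+2\gamma+y\le V_{M_2}+6\gamma .
\]

\medskip\noindent
\emph{One-sided batches.} Let $\theta=1$ and suppose there are no sellers. Then
$E>0$ at all prices below $\rho$, so $\pi\ge\rho$. We have $f=0$, and
\eqref{eq:balance} gives $\varphi\le0$. Lemma~\ref{lem:inert} now yields
$q(B)\le y/c$. Cases (a) and (b) give $V^\ast\le\max\{q(B),a\}\le y/c$, while
$V_{M_1}\ge y-2\gamma$ by \eqref{eq:executed}. If there are no buyers, then
$E(\rho,n)\le0$, so $\pi\le\rho$ and the symmetric argument applies.
\hfill\qed
\end{proof}

\section{Deterministic Upper Bounds}
\label{app:upper}

Fix a deterministic WQIC mechanism $M$. We first record two ways in which a
trading user's report constrains the price. In both lemmas the other reports stay
fixed.

\begin{lemma}\label{lem:positive}
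If a buyer with quantity report $q$ trades at a price below $b$, then she also
trades at a price below $b$ with any report $(b,q')$ where $q'\ge q$. If a seller
with quantity report $q$ trades at a price above $a$, then she also trades at a
price above $a$ with any report $(a,q')$ where $q'\ge q$.
\end{lemma}

\begin{proof}
Take the new report as her true type. The old report gives her positive utility.
By \eqref{eq:down}, so does the new one.
\hfill\qed
\end{proof}

\begin{lemma}\label{lem:large}
Suppose that all asks are positive, and that a buyer with quantity report $q$
receives more than one unit at price $\pi$. Then she trades at a price at most
$\pi$ with any report $(b,q')$ where $b>\pi$ and $q'\ge q$.
\end{lemma}

\begin{proof}
Whenever she trades, some seller trades or the pool sells. So the price is then
at least $p_0>0$, the minimum of $\rho$ and all asks.

Fix any quantity report, and let $z(v)$ and $P(v)$ be her allocation and payment
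at bid $v$. We claim that if $z$ exceeds $1$ somewhere, then there are $Z>1$ and
$\tau>0$ such that $z$ takes only the values $0$ and $Z$, equals $0$ below $\tau$
and $Z$ above $\tau$, and she pays price $\tau$ whenever she trades.

Apply \eqref{eq:down} with the true quantity equal to the reported one. This
gives the usual single-parameter constraints
$vz(v)-P(v)\ge vz(v')-P(v')$, so $z$ is nondecreasing~\cite{myerson}. Consider
bids $v_1<v_2$ with allocations $0<z_1<z_2$ and payments $P_1,P_2$, where
$z_2>1$. Note that $v_1\ge p_0>0$. A buyer of type $(v_2,\max\{z_1,1\})$ who
keeps this quantity report and bids $v_1$ gets
$v_2z_1-P_1>v_1z_1-P_1\ge0$. Hence \eqref{eq:w1} implies
\[
  v_2z_1-P_1\le v_2\max\{z_1,1\}-P_2 .
\]
Combining this with $P_2-P_1\ge v_1(z_2-z_1)$ gives
$v_1(z_2-z_1)\le v_2(1-z_1)_+$. It follows that $z_1<1$ and
\[
  \frac{v_2}{v_1}\ge\frac{z_2-z_1}{1-z_1}\ge z_2 .
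\]
So $z$ takes exactly one value $Z$ in $[1,\infty)$, and $Z>1$. Let
$\tau\ge p_0$ be the infimum of the bids that receive $Z$. Every bid with
allocation in $(0,1)$ is at most $\tau/Z$. If such a bid existed, then by
monotonicity the bids in $(\tau/Z,\tau)$ would also have allocations in $(0,1)$,
a contradiction. Thus $z$ takes only the values $0$ and $Z$. All bids that
receive $Z$ make the same payment. It is at most $\tau Z$ by IR, and at least
$\tau Z$ because values below $\tau$ do not gain by bidding higher. This proves
the claim.

At quantity $q$ the claim applies with $\tau=\pi$. For every $v>\pi$, condition
\eqref{eq:w2} then gives type $(v,q')$ a truthful utility of at least
$(v-\pi)Z>0$. For large $v$ this requires an allocation above $1$, so the claim
also applies at quantity $q'$, with some threshold $\tau'$. She trades at every
bid above $\pi$, so $\tau'\le\pi$. In particular, the report $(b,q')$ trades at
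price $\tau'\le\pi$.
\hfill\qed
\end{proof}

\paragraph{The promotion process.}
Fix $g\in[1,\gamma]$ and an integer $m\ge1$. Let
\[
  t_k=g\,(\gamma/g)^{k/m}\quad(0\le k\le m),
  \qquad
  \delta=1-(g/\gamma)^{1/m}.
\]
Then $t_k-t_{k-1}=\delta t_k$, and $m\delta\to\ln(\gamma/g)$ as $m\to\infty$.

Consider $n$ users on one side of the market. A \emph{state} $\sigma$ gives each
of them a level in $\{-1,0,\dots,m\}$. A user at level $-1$ is \emph{dormant} and
reports quantity $g$. A user at level $k\ge0$ is \emph{active} and reports
quantity $t_k$. Each proof below specifies one limit for dormant users and a more
aggressive limit for active users. To \emph{promote} a user is to raise her level
by one. Let $N_k(\sigma)$ be the number of users at level at least $k$. The total
quantity of the active users is
\[
  D(\sigma)=t_0N_0(\sigma)+\delta\sum_{k=1}^m t_kN_k(\sigma).
\]

A \emph{closed family} is a set $\mathcal G$ of states that contains the
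all-dormant state, together with a nonempty set of \emph{marked} users for each
$\sigma\in\mathcal G$, such that promoting any one marked user of level less than
$m$ leads to a state in $\mathcal G$. Let $W(\sigma)$ be the total reported
quantity of the marked users.

\begin{lemma}[Promotion]\label{lem:promotion}
Every closed family contains states $\sigma_0\le\dots\le\sigma_m$, ordered
coordinatewise, such that $t_kN_k(\sigma_k)\ge W(\sigma_k)$ for every $k$.
\end{lemma}

\begin{proof}
Start from the all-dormant state. Repeatedly promote a currently marked user of
lowest level, until all marked users have level $m$. The process stays in the
family, and it ends because the sum of the levels increases. Let $\sigma_k$ be
the first state in which all marked users have level at least $k$. Up to that
point only users below level $k$ have been promoted, so nobody is above level
$k$. Every marked user in $\sigma_k$ therefore has level exactly $k$.
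\hfill\qed
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
Let $\theta\in\{1,2\}$ and $c,s>0$. Suppose that every state of a closed family
satisfies
\[
  c\,\max\{s,\theta D(\sigma)\}\le\min\{s,W(\sigma)\}.
\]
Then $\theta c\le1$ and $\theta c\,(1+m\delta)\le\ln(e/c)$.
\end{lemma}

\begin{proof}
Take the states from Lemma~\ref{lem:promotion}, and put
\[
  e_k=\frac{t_kN_k(\sigma_k)}{s},
  \qquad
  d_k=\theta\Bigl(e_0+\delta\sum_{l=1}^k e_l\Bigr).
\]
Since $\sigma_l\le\sigma_k$ for $l\le k$, we have $d_k\le\theta D(\sigma_k)/s$.
The hypothesis therefore gives $e_k\ge c\max\{1,d_k\}$ for all $k$, and
$d_m\le1/c$. For $k=0$ we get $d_0\ge\theta c\max\{1,d_0\}$, so $d_0\ge\theta c$
and $\theta c\le1$.

Let $\Psi(d)=\int_0^d dx/\max\{1,x\}$. Then $\Psi(d_0)\ge\theta c$, and for
$k\ge1$,
\[
  \Psi(d_k)-\Psi(d_{k-1})
  \ge\frac{d_k-d_{k-1}}{\max\{1,d_k\}}
  =\frac{\theta\delta e_k}{\max\{1,d_k\}}
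  \ge\theta c\,\delta .
\]
Summing gives $\theta c(1+m\delta)\le\Psi(d_m)\le\Psi(1/c)=\ln(e/c)$.
\hfill\qed
\end{proof}

In the next three proofs, $\alpha$ is any positive number smaller than the
relevant ratio of $M$; if that ratio is zero, there is nothing to prove. Thus
$V_M\ge\alpha V^\ast$ whenever $V^\ast$ is large enough. The reserve ratio $\rho$
is arbitrary.

\begin{proof}[of Theorem~\ref{thm:all}]
Take $g=1$, a large $n$, and $x_0>n$. Choose prices $\rho<a<b$ with $A(a)=n-1$
and $A(b)=n$. There are $n$ sellers, who all report $(b,\gamma)$. There are $n$
buyers, who bid $a$ when dormant and $b$ when active. In every state, the pool
can sell $n-1$ units to the buyers at price $a$, and all active buyers can be
matched with sellers at price $b$. Hence
\[
  V_M\ge\alpha V^\ast\ge\alpha\max\{n-1,\,2D(\sigma)\}>0 .
\]

Let $\mathcal G$ be the set of states in which the price is below $b$, and mark
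the buyers who trade. The all-dormant state is in $\mathcal G$, since at a price
of $b$ or more neither a dormant buyer nor the pool would buy. In a state of
$\mathcal G$ no seller trades. So some buyer is marked, and
$V_M=Q_B\le\min\{n,W(\sigma)\}$. By Lemma~\ref{lem:positive}, the family is
closed.

Lemma~\ref{lem:growth} now applies with $\theta=2$, $s=n$ and
$c=\alpha(1-1/n)$. Letting $n$ and $m$ tend to infinity gives $2\alpha\le1$ and
$2\alpha H\le\ln(e/\alpha)$. That is, $\alpha\le c_2(\gamma)$.
\hfill\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:buyers}]
We may assume that $c=\alpha-1/g$ is positive. Take a large $n$, put $s=ng$, and
let $x_0>2n\gamma$. Choose $a<b$ with $A(a)=s$ and $A(b)=2n\gamma$. There are no
sellers and $n$ buyers, who bid $a$ when dormant and $b$ when active. The prices
$a$ and $b$ show that $V^\ast\ge\max\{s,D(\sigma)\}$ in every state.

Let $\mathcal G$ be the set of states in which the price is at most $a$, and mark
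the buyers who receive more than one unit. The all-dormant state has positive
volume, so it is in $\mathcal G$. In a state of $\mathcal G$,
\[
  \alpha\max\{s,D(\sigma)\}\le V_M\le s .
\]
Unmarked buyers receive at most $n=s/g$ units in total. Hence
\[
  W(\sigma)\ge V_M-s/g\ge c\max\{s,D(\sigma)\}>0 .
\]
By Lemma~\ref{lem:large}, the family is closed. Apply Lemma~\ref{lem:growth} with
$\theta=1$ and let $m\to\infty$. We get $c\le1$ and
$c\,(1+\ln(\gamma/g))\le\ln(e/c)$, so $c\le c_1(\gamma/g)$.
\hfill\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:regular}]
Suppose that $M$ is regular and that $\alpha$ exceeds the stated bound. Choose
$m$ with
\begin{equation}\label{eq:slack}
  (\alpha-1/g)(1+m\delta)>1 .
\end{equation}
For a large number $T$, put
\[
  n_k=\lceil T/t_k\rceil,\qquad
  s=t_0n_0+\delta\sum_{k=1}^m t_kn_k\ge T(1+m\delta),\qquad
  n=\lceil s/g\rceil .
\]
Since $n\ge n_0\ge\dots\ge n_m$, there is a state $\xi$ of $n$ users with
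$N_k(\xi)=n_k$ for all $k$. It has $D(\xi)=s$.

Fix any reserves, and choose $0<a<\rho<b$ with $|A|\le1$ on $[a,b]$. There are
$n$ buyers and $n$ sellers. Buyers bid $a$ when dormant and $b$ when active.
Sellers ask $b$ when dormant and $a$ when active. Write $\pi(\sigma,\sigma')$ for
the price when the buyers are in state $\sigma$ and the sellers are in state
$\sigma'$.

Neither a seller nor the pool sells below $a$, and neither a buyer nor the pool
buys above $b$. So all trade takes place at prices in $[a,b]$, and
$|Q_B-Q_S|\le1$. If one side is in state $\xi$, its active users can be fully
matched with the other side, whose total quantity is at least $ng\ge s$. This
uses price $a$ if they are sellers and price $b$ if they are buyers. Thus
$V^\ast\ge2s$, and
\begin{equation}\label{eq:both}
  \min\{Q_B,Q_S\}\ge\alpha s-1\ge T+n .
\end{equation}
The last inequality holds for large $T$ by \eqref{eq:slack}, because
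$n\le s/g+1$.

First keep the sellers in state $\xi$. Take the buyer states $\sigma$ with
$\pi(\sigma,\xi)\le a$, and mark the buyers who receive more than one unit. By
\eqref{eq:both}, the all-dormant state is among them, and $W\ge T$ in each of
them. By Lemma~\ref{lem:large}, they form a closed family. The last state
$\sigma_m$ from Lemma~\ref{lem:promotion} has $N_k(\sigma_m)\ge T/t_k$, and hence
$N_k(\sigma_m)\ge n_k$, for all $k$. After permuting the buyers, it is at least
$\xi$ in every coordinate. Regularity gives
\[
  \pi(\xi,\xi)\le\pi(\sigma_m,\xi)\le a .
\]

Next keep the buyers in state $\xi$. Take the seller states $\sigma'$ with
$\pi(\xi,\sigma')>a$, and mark the sellers who trade. By \eqref{eq:both}, the
all-dormant state is again among them, and $W\ge T$ in each of them. By
Lemma~\ref{lem:positive}, they form a closed family. As before, this family
contains a state $\sigma'_m$ that is at least $\xi$ after permuting the sellers.
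Raising a seller's level weakly lowers her ask and weakly raises her quantity, so
regularity gives
\[
  \pi(\xi,\xi)\ge\pi(\xi,\sigma'_m)>a .
\]
The two bounds on $\pi(\xi,\xi)$ contradict each other.
\hfill\qed
\end{proof}

\end{document}
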